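# The choice of the norm in density-based trust-region subproblems: convexity under aufbau ordering and hardness without it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-based trust-region methods for self-consistent field calculations minimize a linear model of the energy over the idempotent density matrices near the current one. In the Frobenius norm this subproblem is solved by level shifting. We ask for which other distances it can be solved. If no occupied orbital energy exceeds a virtual one, we prove that it is equivalent to a convex program, for every unitarily invariant norm and every radius. For arbitrary orbital energies, we consider the largest principal angle and the distances $\sum_i\varphi(\sin^2\theta_i)$, where the $\theta_i$ are the principal angles and $\varphi$ is twice continuously differentiable, has positive derivative and is efficiently computable. Computing the optimal value to a prescribed number of bits takes polynomial time if $\varphi$ is linear, which is the Frobenius case, and is NP-hard in all the other cases. One misplaced orbital suffices for hardness, except possibly for a two-parameter family that contains the overlap of Slater determinants. Finally, for the standard distances and any ordering, half of the optimal decrease can be obtained in polynomial time, up to any prescribed error.

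**KEY WORDS:** Hartree–Fock, trust-region subproblem, level shifting, principal angles, hidden convexity, NP-hardness

## 1. Introduction

Level shifting is one of the oldest remedies for the oscillations of the self-consistent field (SCF) iteration [1,2]. Thøgersen et al. [3,4] interpreted it as a trust-region method whose variable is the density matrix. Francisco, Martínez and Martínez [5] then proved that the level-shifted equations give the *global* minimizer of the linear model of the energy on a Frobenius ball, and built a globally convergent algorithm on this fact. They remarked that the choice of norm is essential, since they expected the subproblem to be very difficult or impossible to solve accurately in any other one.

Other distances are nevertheless natural. The Frobenius norm adds up the rotations of all the orbitals, so a fixed radius becomes more restrictive as the molecule grows. The method of [3,4] in fact tests each orbital separately, and the basis-independent form of that test is a bound in the spectral norm. A bound on the largest rotation angle is also used in the recent implementation [6]. The trace norm, the geodesic distance and the overlap of Slater determinants are further candidates.

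Several related complexity results are available. The Hartree–Fock problem itself is NP-hard [7]. So are quadratic optimization over projectors [8] and linear optimization over projectors with many linear constraints [9]. Closest to our negative results, Shu [10] proved that the unbalanced Procrustes problem is NP-hard, and Chen and Xia [11] did the same for orthogonal trace minimization with a linear term. On the positive side, Ayral et al. [12] and Tang et al. [13] give spectral gap conditions under which convex relaxations of quadratic problems over projectors are exact. The trust-region subproblem has a linear objective and a single invariant distance constraint. To our knowledge, the dependence of its complexity on that distance has not been studied.

In this paper we show that the order of the current orbital energies is decisive. When they are in aufbau order, the expectation of [5] is too pessimistic: every unitarily invariant norm leads to a convex program. In the worst case the expectation is right. Within a class that contains the Schatten norms of rational or infinite exponent and the classical distances between subspaces, only the Frobenius norm is tractable, unless P = NP. For all but one family in this class, the passage from convexity to NP-hardness occurs at the first misplaced orbital.

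The paper is organized as follows. Section 2 describes the distances and section 3 the subproblem. Section 4 proves convexity under aufbau ordering. Section 5 states the classification for general orderings. Section 6 constructs a trial point that achieves half of the optimal decrease. Conclusions are given in section 7. Appendix A contains the hardness proofs.

## 2. Distances between density matrices

We work in an orthonormal basis, which amounts to replacing $D$ by $S^{1/2}DS^{1/2}$, where $S$ is the overlap matrix. For $1\le N<K$ the feasible set is then

$$\mathcal M=\{D\in\mathbb R^{K\times K}\mid D=D^T=D^2,\ \operatorname{Tr}D=N\}.$$

Let $\bar D\in\mathcal M$ be the current point. Its range is the occupied space and its kernel is the virtual space. With respect to this splitting we write symmetric matrices as

$$P=\begin{pmatrix}I-Z&B^T\\ B&Y\end{pmatrix},\qquad F=\begin{pmatrix}F_{oo}&F_{vo}^T\\ F_{vo}&F_{vv}\end{pmatrix}.\tag{1}$$

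Put $m=\min\{N,K-N\}$. For $D\in\mathcal M$, let $\pi/2\ge\theta_1\ge\dots\ge\theta_m\ge0$ be the principal angles between the ranges of $D$ and $\bar D$. We use the following consequences of the CS decomposition [14], in which the lists are completed by zeros. The eigenvalues of $Y$ and of $Z$ are $\sin^2\theta_i$. The singular values of $B$ are $\sin\theta_i\cos\theta_i$. Those of $D-\bar D$ are $\sin\theta_i$, each counted twice.

A trust region is a set $\{D\in\mathcal M\mid\Psi(D)\le\Delta\}$ with $\Delta>0$. We call $\Psi$ a distance, although it need not be a metric, and consider two classes.

- $\Psi$ is *convex* if $\Psi(D)=\psi(\sin\theta_1,\dots,\sin\theta_m)$, where $\psi:[0,1]^m\to[0,\infty]$ is continuous, convex, symmetric and nondecreasing in each argument, with $\psi(0)=0$. Every unitarily invariant norm of $D-\bar D$ has this form.
- $\Psi$ is *separable* if $\Psi(D)=\Psi_\varphi(D)=\sum_i\varphi(\sin^2\theta_i)$, where $\varphi:[0,1]\to[0,\infty]$ is continuous, $\varphi(0)=0$, and on $(0,1)$ the function $\varphi$ is of class $C^2$ with $\varphi'>0$. We also require that, on compact subintervals of $(0,1)$, $\varphi$ and $\varphi'$ can be evaluated in time polynomial in the number of bits.

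We also write $\Psi_{\max}(D)=\sin^2\theta_1$. Table 1 lists the standard examples; see [15] for the geometric ones. All of them are convex, and all but the last are separable.

**Table 1.** Functions whose sublevel sets are the balls of standard distances.

| Distance | Function |
|---|---|
| Frobenius (chordal) | $\varphi(t)=t$ |
| Schatten norm, rational $p\ge1$ | $\varphi(t)=t^{p/2}$ |
| Geodesic | $\varphi(t)=\arcsin^2\sqrt t$ |
| Procrustes (between coefficient matrices) | $\varphi(t)=2-2\sqrt{1-t}$ |
| Determinant overlap (Fubini–Study, Binet–Cauchy, Martin) | $\varphi(t)=-\log(1-t)$ |
| Spectral norm (largest angle) | $\Psi_{\max}$ |

## 3. The trust-region subproblem

### 3.1. General formulation

Let the symmetric matrix $F$ be the gradient of the energy at $\bar D$. In closed-shell Hartree–Fock theory it is twice the Fock matrix. The predicted reduction is $\operatorname{Pred}(D)=\operatorname{Tr}[F(\bar D-D)]$, and the subproblem is

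$$\text{Maximize }\operatorname{Pred}(D)\quad\text{subject to}\quad D\in\mathcal M,\ \ \Psi(D)\le\Delta.\tag{2}$$

Its optimal value is denoted by $\operatorname{Pred}^*$.

In complexity statements the distance is fixed. The input consists of rational $F$, $\bar D$, $\Delta$ and $\eta>0$, written in binary, and the task is to compute $\operatorname{Pred}^*$ with error at most $\eta$. Polynomial time therefore means time polynomial in the size of the data and in $\log(1/\eta)$.

### 3.2. Inversions

The occupied orbital energies are the eigenvalues $\lambda^o_1\ge\lambda^o_2\ge\cdots$ of $F_{oo}$. The virtual ones are the eigenvalues $\lambda^v_1\le\lambda^v_2\le\cdots$ of $F_{vv}$. The *number of inversions* is

$$k=\#\{i\le m\mid\lambda^o_i>\lambda^v_i\}.$$

Thus $k=0$ means that the energies are in aufbau order. This does not require $\bar D$ to be stationary, since $F_{vo}$ is arbitrary. By continuity, it holds in a neighborhood of any aufbau solution with a positive HOMO–LUMO gap.

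If $\operatorname{Tr}P=N$, then $\operatorname{Tr}Y=\operatorname{Tr}Z$. Hence, for every real $\nu$,

$$\operatorname{Pred}(P)=-\operatorname{Tr}[(\nu I-F_{oo})Z]-\operatorname{Tr}[(F_{vv}-\nu I)Y]-2\operatorname{Tr}(F_{vo}^TB).\tag{3}$$

## 4. Subproblems without inversions

Let $\mathcal P=\{P=P^T\mid0\preceq P\preceq I,\ \operatorname{Tr}P=N\}$ be the set of density matrices with fractional occupations. We shall make an element of $\mathcal P$ idempotent without changing its off-diagonal block. For $\|B\|_2\le1/2$, define

$$D(B)=\begin{pmatrix}I-s(B^TB)&B^T\\ B&s(BB^T)\end{pmatrix},\qquad s(u)=\tfrac12-\sqrt{\tfrac14-u}.$$

Let $\sigma_1,\dots,\sigma_m$ be the singular values of $B$. The singular value decomposition shows that $D(B)\in\mathcal M$, and that its angles are the numbers $\theta_i\le\pi/4$ with $\sin2\theta_i=2\sigma_i$. Equivalently,

$$\sin\theta_i=\xi(\sigma_i),\qquad \xi(\sigma)=\tfrac12\left(\sqrt{1+2\sigma}-\sqrt{1-2\sigma}\right).$$

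**Lemma 1.** *Let $P\in\mathcal P$ be written as in (1). Then $\|B\|_2\le1/2$, $Y\succeq s(BB^T)$ and $Z\succeq s(B^TB)$. If there are no inversions, then $\operatorname{Pred}(D(B))\ge\operatorname{Pred}(P)$.*

*Proof.* The virtual block of $P-P^2\succeq0$ gives $Y-Y^2\succeq BB^T$. That is,

$$(\tfrac12I-Y)^2\preceq\tfrac14I-BB^T.$$

Hence $\|B\|_2\le1/2$. Since the square root is operator monotone [14],

$$\tfrac12I-Y\preceq|\tfrac12I-Y|\preceq(\tfrac14I-BB^T)^{1/2}.$$

This is the bound for $Y$. The occupied block gives $Z-Z^2\succeq B^TB$, and the bound for $Z$ follows in the same way.

If $k=0$, take $\nu\in[\lambda^o_1,\lambda^v_1]$ in (3). The matrices that multiply $Y$ and $Z$ are then positive semidefinite, which proves the last claim. □

Block inequalities of this kind were used by Bach et al. [16] in relativistic Hartree–Fock theory. The separation of the two diagonal blocks and the angle $\pi/4$ are familiar from the $\tan2\Theta$ theorem of Davis and Kahan [17].

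**Theorem 1.** *Assume that $\Psi$ is convex and that there are no inversions.*

*(a) The set*

$$\mathcal B=\{B\mid\|B\|_2\le\tfrac12,\ \psi(\xi(\sigma_1),\dots,\xi(\sigma_m))\le\Delta\}$$

*is convex, and the convex program*

$$\text{Maximize }\operatorname{Pred}(P)\quad\text{subject to}\quad P\in\mathcal P,\ \ B\in\mathcal B\tag{4}$$

*has optimal value $\operatorname{Pred}^*$. If $P$ solves (4), then $D(B)$ solves (2). For the distances of table 1, $\operatorname{Pred}^*$ can be computed in polynomial time.*

*(b) If $\Psi=\Psi_{\max}$ and $\lambda^o_1<\lambda^v_1$, the solution of (2) is unique. It is the projector onto the $N$ lowest eigenvectors of*

$$F-\begin{pmatrix}M&0\\0&0\end{pmatrix}$$

*for some matrix $M\succeq0$ that satisfies $M(\Delta I-Z)=0$.*

*Proof.* (a) The function $\xi$ is increasing and convex on $[0,1/2]$. Therefore the set of $\sigma\in[-\frac12,\frac12]^m$ with $\psi(\xi(|\sigma_1|),\dots,\xi(|\sigma_m|))\le\Delta$ is convex. It is also invariant under permutations and changes of sign, so it is closed under weak majorization of absolute values. By Ky Fan's inequality $\sigma(B+B')\prec_w\sigma(B)+\sigma(B')$ [14], the set $\mathcal B$ is convex.

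Let $D$ be feasible for (2). Since $\xi(\sin\theta\cos\theta)=\min\{\sin\theta,\cos\theta\}\le\sin\theta$, it is feasible for (4). Conversely, let $P$ be feasible for (4). Then $D(B)$ is feasible for (2), and by lemma 1 it is at least as good as $P$. This proves the equivalence.

For the distances of table 1, membership in the feasible set of (4) can be tested, to any accuracy, in polynomial time. This set is bounded. Within the hyperplane $\operatorname{Tr}P=N$, it contains a ball around $(N/K)I$ whose radius has polynomially many bits. Under these conditions the ellipsoid method maximizes a linear function in polynomial time [18, section 4.3].

(b) Consider the maximization of $\operatorname{Pred}$ over $P\in\mathcal P$ with $Z\preceq\Delta I$. By lemma 1, passing from $P$ to $D(B)$ preserves this constraint and does not decrease the objective. So every solution of (2) solves this semidefinite program.

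The constraint is strictly satisfied at $\bar D$, so it has a Lagrange multiplier $M\succeq0$. Every solution satisfies $M(\Delta I-Z)=0$ and minimizes $\operatorname{Tr}(FP)+\operatorname{Tr}(MZ)$ over $\mathcal P$. Up to a constant, this function is the trace of $P$ against the shifted matrix in the statement. By the minimax principle, the $N$th eigenvalue of that matrix is at most $\lambda^o_1$ and the next one is at least $\lambda^v_1$. Hence the minimizer is unique and is the stated projector. □

Part (b) is the analogue, for the largest angle, of the theorem of [5]. The scalar level shift becomes a matrix, which acts only on the orbitals that reach the boundary of the trust region.

## 5. Subproblems with inversions

The next theorem classifies the separable distances and the largest angle.

**Theorem 2.** *Let $\Psi$ be a separable distance $\Psi_\varphi$, or let $\Psi=\Psi_{\max}$.*

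*(a) If $\varphi$ is linear, $\operatorname{Pred}^*$ can be computed in polynomial time.*

*(b) If $\Psi=\Psi_{\max}$, or if $\varphi$ is not of the form $\varphi(t)=at-b\log(1-t)$, computing $\operatorname{Pred}^*$ is NP-hard. This remains true for instances with $\lambda^o_2<\lambda^v_1$, which have at most one inversion.*

*(c) If $\varphi(t)=at-b\log(1-t)$ with $b\ne0$, computing $\operatorname{Pred}^*$ is NP-hard.*

Part (b) applies to every entry of table 1 other than the Frobenius norm and the determinant overlap. For these distances, theorems 1 and 2 leave no gap: the problem is polynomial with no inversions and NP-hard with one.

Part (a) is essentially known. It follows from [5] and the convexity of higher numerical ranges [19], and we recall the argument.

*Proof of (a).* We may take $\Psi(D)=N-\operatorname{Tr}(\bar DD)$. The concave function

$$\ell(\mu)=\min_{D\in\mathcal M}\{\operatorname{Tr}(FD)+\mu(\Psi(D)-\Delta)\}$$

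is the sum of the $N$ lowest eigenvalues of $F-\mu\bar D$, plus $\mu(N-\Delta)$. Its maximum over $\mu\ge0$ is attained at some $\mu_*\le2N\|F\|_2/\Delta$, and the maximal value can be found by a one-dimensional search.

The minimizers that define $\ell(\mu_*)$ form a Grassmannian, which is connected. The one-sided derivatives of $\ell$ at $\mu_*$ are the extreme values of $\Psi-\Delta$ on this set. Hence some minimizer has $\Psi=\Delta$, or else $\mu_*=0$ and some minimizer has $\Psi\le\Delta$. In both cases $\operatorname{Pred}^*=\operatorname{Tr}(F\bar D)-\ell(\mu_*)$. □

Parts (b) and (c) are proved in appendix A. In (b), one electron leaves a high occupied orbital and moves as far as the trust region permits. To leading order, every direction $y$ on a sphere is equally good. The other electrons then relax so as to leave it more room. If the distance is not one of the exceptions, the force that they feel contains a multiple of $yy^T$. Their second-order response is a quartic form in $y$ with energy denominators, and this form can encode the clique number of a graph.

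## 6. A trial point with half of the optimal reduction

Trust-region methods generally need only a fixed fraction of the optimal model decrease [20]. The following procedure provides such a fraction for every ordering.

**Algorithm 1**

**Step 1.** Diagonalize $F_{oo}$ and $F_{vv}$, with orthonormal eigenvectors $e^o_i$ and $e^v_i$. Choose $\nu$ such that

$$\max\{\lambda^v_k,\lambda^o_{k+1}\}\le\nu\le\min\{\lambda^o_k,\lambda^v_{k+1}\},$$

omitting the terms whose index is out of range. The definition of $k$ makes this possible.

**Step 2.** Form $\hat F$ from $F$ by replacing $\lambda^o_1,\dots,\lambda^o_k$ and $\lambda^v_1,\dots,\lambda^v_k$ with $\nu$. The matrix $\hat F$ has no inversions. Solve (2) for $\hat F$ by theorem 1, obtaining $D'$.

**Step 3.** Find $x\in[0,1]^k$ that maximizes $\sum_{i\le k}(\lambda^o_i-\lambda^v_i)x_i^2$ subject to $\psi(x_1,\dots,x_k,0,\dots,0)\le\Delta$. For $i\le k$, replace $e^o_i$ by $\sqrt{1-x_i^2}\,e^o_i\pm x_ie^v_i$, with the sign for which $\pm(e^v_i)^TFe^o_i\le0$. Let $D''$ be the resulting projector.

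**Step 4.** Take as $D_{\rm trial}$ the better of $D'$ and $D''$.

**Theorem 3.** *If $\Psi$ is convex, $D_{\rm trial}$ is feasible and $\operatorname{Pred}(D_{\rm trial})\ge\frac12\operatorname{Pred}^*$. For the distances of table 1, the algorithm can be carried out, with any additive error $\eta$, in polynomial time.*

*Proof.* Feasibility is clear. Let $\widehat{\operatorname{Pred}}$ be the predicted reduction for $\hat F$, and let a subscript $+$ denote the positive part. By (3), $\operatorname{Pred}=\widehat{\operatorname{Pred}}+\Gamma$, where

$$\Gamma(D)=\operatorname{Tr}[(F_{oo}-\nu I)_+Z]+\operatorname{Tr}[(\nu I-F_{vv})_+Y]\ge0.$$

For every feasible $D$, step 2 gives $\widehat{\operatorname{Pred}}(D)\le\widehat{\operatorname{Pred}}(D')\le\operatorname{Pred}(D')$. Von Neumann's trace inequality and step 3 give

$$\Gamma(D)\le\sum_{i\le k}(\lambda^o_i-\lambda^v_i)\sin^2\theta_i\le\sum_{i\le k}(\lambda^o_i-\lambda^v_i)x_i^2\le\operatorname{Pred}(D'').$$

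Therefore $\operatorname{Pred}^*\le\operatorname{Pred}(D')+\operatorname{Pred}(D'')$.

It remains to carry out step 3. Each $\varphi$ in table 1 is convex or concave. If it is convex, step 3 is a convex program in the variables $x_i^2$. If it is concave, step 3 maximizes a convex function of the variables $\varphi(x_i^2)$ over a box cut by one inequality. Some vertex is then optimal, and the best vertex is obtained by raising $x_1,x_2,\dots$ to 1 in this order until the constraint becomes active. For $\Psi_{\max}$, take $x_i^2=\min\{\Delta,1\}$. □

## 7. Conclusions and perspectives

The Frobenius norm is special in the worst case. Among the separable distances and the largest angle, it is the only one for which the subproblem can always be solved accurately in polynomial time, unless P = NP. This need not prevent the use of other distances. For convex distances, aufbau ordering makes the subproblem a convex program, and algorithm 1 loses at most a factor of two for any ordering. We have not tested these steps numerically.

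Our hardness results concern arbitrary symmetric matrices $F$ and errors that may be exponentially small. We do not claim that the hard instances arise from molecules.

Three questions remain open. The first is whether the determinant overlap is tractable with a bounded number of inversions; the coefficient on which our reduction depends vanishes identically in that case. The second is whether theorem 2 extends to all unitarily invariant norms. The third is how far the factor $1/2$ can be improved.

## Appendix A

Throughout the appendix we minimize $\operatorname{Tr}(FD)$ over the trust region, which is equivalent to (2). The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. We reduce from the clique and maximum cut problems, which are NP-hard [21].

The constants in $O(\cdot)$ are bounded by $2^{\rm poly}$, where poly is a polynomial in the size of the graph that depends only on $\Psi$. They do not depend on $\varepsilon$ or $\delta$. These parameters can therefore be made sufficiently small with polynomially many bits.

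All irrational quantities below can be computed to polynomially many bits in polynomial time. Changing $F$ by a matrix of norm $\varrho$ changes the optimal value by at most $N\varrho$, so we do not discuss the rounding of $F$ further. The matrix $\bar D$ is always exactly rational, and the rounding of $\Delta$ is treated explicitly.

We use Klein's identity. Let $T,T'$ be symmetric, with eigenvalues $t_j,t'_i$ and orthonormal eigenvectors $u_j,u'_i$. Then

$$\operatorname{Tr}[\varphi(T')-\varphi(T)-\varphi'(T)(T'-T)]=\sum_{i,j}(u_j^Tu'_i)^2\,[\varphi(t'_i)-\varphi(t_j)-\varphi'(t_j)(t'_i-t_j)].\tag{A.1}$$

Taking $\varphi(t)=t^2$ shows that the left side lies between $\frac12(\inf\varphi'')|T'-T|^2$ and $\frac12(\sup\varphi'')|T'-T|^2$. The bounds on $\varphi''$ are taken over any interval that contains both spectra.

### A.1. A quartic problem on the sphere

For $\beta=\operatorname{diag}(\beta_1,\dots,\beta_n)$ with $1\le\beta_i\le2$, and a symmetric matrix $J$, define

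$$H(\beta,J)=\max_{|y|=1}\Big\{\sum_{i,j}\frac{y_i^2y_j^2}{\beta_i+\beta_j}+y^TJy\Big\}.$$

**Lemma A.1.** *From a graph one can compute, in polynomial time, data $\beta,J$ and a tolerance $2^{-\rm poly}$ such that the value of $H(\beta,J)$, within this tolerance, determines the clique number $\omega$.*

A Cauchy matrix is also the source of definiteness in Shu's reduction [10]. There it forces a vector toward the vertices of a cube. Here it has the opposite sign, and we combine it with the Motzkin–Straus theorem.

*Proof.* Let the graph have $d$ vertices and $r\ge1$ edges. For $j=1,\dots,r+1$ put $b_j=1+j/(r+1)$, and let $\Lambda_{jl}=1/(b_j+b_l)$. The matrix $\Lambda$ is the Gram matrix of the functions $e^{-b_js}$ on $(0,\infty)$, so it is positive definite. Being rational of polynomial size, it has smallest eigenvalue at least $2^{-\rm poly}$.

By Gram–Schmidt, find vectors $u_e\in\mathbb R^{r+1}$, one for each edge $e$, that have coordinate sum zero and are orthonormal for $\Lambda$. For $e=\{i,l\}$, let $E_e$ be the symmetric $d\times d$ matrix with $z^TE_ez=2z_iz_l$. Set

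$$Q_j=\frac{I}{r+1}+\zeta\sum_e(u_e)_jE_e,$$

where $\zeta=2^{-\rm poly}$ is so small that $Q_j\succeq I/(2r+2)$. Note that $\sum_jQ_j=I$.

Let $n=(r+1)d$, and let $V$ be the $n\times d$ matrix obtained by stacking the $Q_j^{1/2}$. Then $V^TV=I$. Let $\beta$ be equal to $b_j$ on the $j$th group of $d$ coordinates.

For $y=Vz$ with $|z|=1$, the quartic term of $H$ equals $w^T\Lambda w$, where $w_j=z^TQ_jz$. Expanding, we get

$$w^T\Lambda w=z^TJ_0z+4\zeta^2\sum_{\{i,l\}\text{ edge}}z_i^2z_l^2$$

for an explicit symmetric matrix $J_0$. The Motzkin–Straus theorem [22] states that the maximum of $\sum_{\{i,l\}\text{ edge}}x_ix_l$ on the unit simplex is $\frac12(1-1/\omega)$. So the last term has maximum $2\zeta^2(1-1/\omega)$.

Take $J=-VJ_0V^T-\varpi(I-VV^T)$. Let $L\le2^{\rm poly}$ be a Lipschitz constant, on the unit ball, of the objective without its $\varpi$ term. A unit vector at distance $\rho$ from the range of $V$ lies within $2\rho$ of a unit vector of that range. Since $2L\rho-\varpi\rho^2\le L^2/\varpi$,

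$$0\le H(\beta,J)-2\zeta^2(1-1/\omega)\le L^2/\varpi.$$

Different values of $\omega$ give values of $2\zeta^2(1-1/\omega)$ that differ by at least $2\zeta^2/d^2$. It suffices to take $\varpi=L^2d^2/\zeta^2$ and tolerance $\zeta^2/(4d^2)$. □

### A.2. Proof of theorem 2(b)

**Constants that depend only on the distance.** Let $c_1,c_2,c_3>0$ satisfy $c_1^2+c_2^2+c_3^2=1$, and put $a_0=c_1^2$. For $0<t<1$ consider

$$A_t=\begin{pmatrix}1-t&c_2\sqrt{t(1-t)}\\ c_2\sqrt{t(1-t)}&a_0+c_2^2t\end{pmatrix}.$$

Its characteristic polynomial is $\chi_t(a)=(a-1+t)(a-a_0)-c_2^2ta$. The signs of $\chi_t$ at $0$, $a_0$ and $1$ show that its roots satisfy $0<a_-<a_0<a_+<1$. At a root we have $t\,\partial_t\chi_t=(1-a)(a-a_0)$. Hence $a_-(t)$ and $a_+(t)$ have negative derivatives on $(0,1]$.

For $\Psi_\varphi$, let $f(a)=\varphi'(1-a)$. For $\Psi_{\max}$, define $f$ on the three relevant points by $f(a_-)=1$ and $f(a_0)=f(a_+)=0$. Put $h(a)=af(a)$ and $f_0=f(a_0)$, and write

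$$f(A_t)=\begin{pmatrix}*&\gamma\\ \gamma&f_0+\kappa\end{pmatrix}.$$

We claim that

$$\kappa=c_2^2\,t\;h[a_-,a_0,a_+],\tag{A.2}$$

where the brackets denote a divided difference. For $f(a)=1/(z-a)$, both sides equal $c_2^2tz/((z-a_0)\chi_t(z))$. Such functions span all functions on three points, which proves (A.2).

We need $\kappa\neq0$. For $\Psi_{\max}$ this is immediate from (A.2). For $\Psi_\varphi$, the hypothesis on $\varphi$ says exactly that $h$ is not affine on $(0,1)$. Fix $a_0\in(0.9,1)$, and choose $t$ such that $h$ differs at $1-t$ from its tangent line at $a_0$. As $c_2\to0$, the divided difference in (A.2) tends to $h[1-t,a_0,a_0]\ne0$. So $\kappa\ne0$ for small $c_2$.

Rational points are dense on the sphere. In both cases we may therefore fix rational $c_1,c_2,c_3,t_*$ with $a_0>0.9$ and $\kappa\ne0$ at $t=t_*$.

**The instance.** Take $\beta,J$ from lemma A.1. Let $N=n+1$ and $K=3n+1$. Divide $\mathbb R^K$ into blocks 1, 2, 3 of sizes $n$, $1+n$, $n$. Define $\bar D=\bar C\bar C^T$ and $F$ by

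$$\bar C=\begin{pmatrix}0&c_1I\\ 1&0\\ 0&c_2I\\ 0&c_3I\end{pmatrix},\qquad F=\operatorname{diag}(-\beta,\ \varepsilon,\ \varepsilon^2J',\ \beta).$$

The symmetric matrix $J'=O(1)$, which is independent of $\varepsilon$, is specified in (A.8).

We first check the ordering. We have

$$F_{oo}=\operatorname{diag}\big(\varepsilon,\ (c_3^2-c_1^2)\beta+\varepsilon^2c_2^2J'\big),$$

so $\lambda^o_2\le-0.8+O(\varepsilon^2)$. A unit vector orthogonal to the columns of $\bar C$ has squared norm at most $1-a_0<0.1$ in block 1. So $\lambda^v_1\ge-0.2-O(\varepsilon^2)$, and $\lambda^o_2<\lambda^v_1$.

The eigenvalues of $A(D)=\bar C^TD\bar C$ are the numbers $\cos^2\theta_i$. For $t\in[0,1]$ and a unit vector $y\in\mathbb R^n$, let

$$v=(\sqrt{1-t},\ \sqrt t\,y),\qquad D_v=\operatorname{diag}(I,\ vv^T,\ 0).$$

The matrix $A(D_v)$ acts as $A_t$ on the span of $(1,0)$ and $(0,y)$, and as $a_0I$ on the orthogonal complement. Therefore $g(t)=\Psi(D_v)$ does not depend on $y$. This function is of class $C^2$ near $t_*$, and $g'(t_*)>0$. Put $\mu=1/g'(t_*)$, and choose a rational $\Delta$ with

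$$g(t_*)\le\Delta\le g(t_*)+\varepsilon^2.$$

**Expansion around the matrices $D_v$.** Define the excess

$$\operatorname{exc}(D)=\operatorname{Tr}[\beta(I-D_{11})]+\operatorname{Tr}(\beta D_{33})\ge0,$$

so that

$$\operatorname{Tr}(FD)=-\operatorname{Tr}\beta+\operatorname{exc}(D)+\operatorname{Tr}[\operatorname{diag}(\varepsilon,\varepsilon^2J')D_{22}].$$

Let $\mathcal T_v$ be the space of symmetric matrices $X$ with zero diagonal blocks such that $v^TX_{21}=0$ and $X_{32}=zv^T$ for some $z\in\mathbb R^n$. On this space put

$$q(X)=\sum_{i,j}(\beta_i+\beta_j)(X_{31})_{ij}^2+\sum_i\beta_i\big(|X_{21}e_i|^2+z_i^2\big)\ \ge\ \tfrac12|X|^2.$$

We claim that every $D\in\mathcal M$ with sufficiently small excess satisfies

$$D=D_v+X+O(|X|^2),\qquad\operatorname{exc}(D)=q(X)+O(|X|^3)\tag{A.3}$$

for some $v$ and some $X\in\mathcal T_v$ with $|X|^2=O(\operatorname{exc}(D))$.

To see this, let $X_0$ be $D$ with its diagonal blocks removed. The equation $D^2=D$ gives

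$$I-D_{11}=(I-D_{11})^2+D_{21}^TD_{21}+D_{31}^TD_{31},\qquad D_{33}=D_{33}^2+D_{31}D_{31}^T+D_{32}D_{32}^T.$$

Hence $|X_0|^2\le2\operatorname{exc}(D)$. Since $I-D_{11}$ and $D_{33}$ are small, they are both $O(|X_0|^2)$. Also $D_{22}-D_{22}^2=O(|X_0|^2)$ and $\operatorname{Tr}D_{22}=1+O(|X_0|^2)$. So $D_{22}=vv^T+O(|X_0|^2)$ for a unit vector $v$, whose first coordinate we take nonnegative.

The blocks $(2,1)$ and $(3,2)$ of $D^2=D$ now show that $v^TD_{21}$ and $D_{32}(I-vv^T)$ are $O(|X_0|^2)$. Let $X$ be the orthogonal projection of $X_0$ onto $\mathcal T_v$. Then $X-X_0=O(|X_0|^2)$, and the two displayed identities give (A.3).

Conversely, every small $X\in\mathcal T_v$ occurs in (A.3). Indeed, $D_vX+XD_v=X$, so we may take $D=e^\Omega D_ve^{-\Omega}$ with $\Omega=XD_v-D_vX$.

From (A.3) we obtain

$$\operatorname{Tr}(FD)=-\operatorname{Tr}\beta+q(X)+\varepsilon(1-t)+\varepsilon^2t\,y^TJ'y+O(|X|^3+\varepsilon|X|^2).\tag{A.4}$$

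For $t$ near $t_*$ we also have

$$\Psi(D)=g(t)-\operatorname{Tr}(WX)+O(|X|^2),\qquad W=\bar C\,f(A(D_v))\,\bar C^T.\tag{A.5}$$

For $\Psi_\varphi$ this follows from (A.1). For $\Psi_{\max}$ it is the first-order perturbation formula for the simple eigenvalue $a_-$.

**The second-order response.** Completing squares gives

$$\min_{X\in\mathcal T_v}\{q(X)-\varepsilon\mu\operatorname{Tr}(WX)\}=-\varepsilon^2\mu^2R(t,y),\tag{A.6}$$

where

$$R=\sum_{i,j}\frac{(W_{31})_{ij}^2}{\beta_i+\beta_j}+\sum_i\frac{|(I-vv^T)W_{21}e_i|^2+(W_{32}v)_i^2}{\beta_i}.$$

The minimizer is $\varepsilon$ times a matrix that is bounded and Lipschitz in $t$ near $t_*$.

Put $G=f_0I+\kappa yy^T$. Then

$$W_{31}=c_1c_3G,\qquad W_{21}=c_1\begin{pmatrix}\gamma y^T\\ c_2G\end{pmatrix},\qquad W_{32}=c_3\,(\gamma y,\ c_2G).$$

With $\tau=\gamma\sqrt{1-t}+c_2\sqrt t\,(f_0+\kappa)$, we find

$$\begin{aligned}(W_{31})_{ij}^2&=c_1^2c_3^2\big[\kappa^2y_i^2y_j^2+\delta_{ij}(f_0^2+2f_0\kappa y_i^2)\big],\\ |(I-vv^T)W_{21}e_i|^2&=c_1^2\big[c_2^2f_0^2+(\gamma^2+c_2^2(2f_0\kappa+\kappa^2)-\tau^2)y_i^2\big],\\ (W_{32}v)_i^2&=c_3^2\tau^2y_i^2.\end{aligned}$$

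Consequently, there are computable constants $\rho_0,\rho_1$ and $\rho_2=(c_1c_3\kappa)^2>0$, depending only on $\Psi$, such that

$$R(t_*,y)=\rho_0\operatorname{Tr}\beta^{-1}+\rho_1\,y^T\beta^{-1}y+\rho_2\sum_{i,j}\frac{y_i^2y_j^2}{\beta_i+\beta_j}.\tag{A.7}$$

We now choose

$$J'=\frac{\mu^2}{t_*}\big(\rho_1\beta^{-1}-\rho_2J\big).\tag{A.8}$$

By (A.7), the minimum of $t_*\,y^TJ'y-\mu^2R(t_*,y)$ over unit vectors is $-\mu^2[\rho_0\operatorname{Tr}\beta^{-1}+\rho_2H(\beta,J)]$. We shall prove that the minimum of $\operatorname{Tr}(FD)$ over the trust region is

$$-\operatorname{Tr}\beta+\varepsilon(1-t_*)-\varepsilon^2\mu^2\big[\rho_0\operatorname{Tr}\beta^{-1}+\rho_2H(\beta,J)\big]+O(\varepsilon^3).\tag{A.9}$$

**Lower bound.** Let $D$ be optimal. The matrices $D_v$ with $t=t_*$ are feasible. Comparison with one of them gives $\operatorname{exc}(D)=O(\varepsilon)$. So (A.3) holds with $|X|=O(\sqrt\varepsilon)$.

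The eigenvalues of $A(D)$ differ from those of $A(D_v)$ by $O(|X|)$. If $t>t_*$, then $a_+(t)\le a_+(t_*)$ and $a_-(t)\le a_-(t_*)-c\,(t-t_*)$ for a constant $c>0$. The function $\varphi$ is increasing, and its derivative is positive and bounded near $1-a_0$ and $1-a_\pm(t_*)$. Therefore

$$\Psi(D)\ge g(t_*)+c'(t-t_*)-O(|X|)$$

for a constant $c'>0$. The same inequality holds directly for $\Psi_{\max}$. Feasibility thus implies, in all cases,

$$t-t_*\le O(|X|+\varepsilon^2).$$

The same comparison, now using (A.4), gives

$$\tfrac12|X|^2+\varepsilon(t_*-t)\le O(\varepsilon^2+\sqrt\varepsilon\,|X|^2).$$

These two inequalities yield first $|X|=O(\varepsilon)$ and then $|t-t_*|=O(\varepsilon)$. Hence (A.5) applies, and feasibility gives

$$t-t_*\le\mu\operatorname{Tr}(WX)+O(\varepsilon^2).$$

Substituting in (A.4) and using (A.6), we get

$$\operatorname{Tr}(FD)\ge-\operatorname{Tr}\beta+\varepsilon(1-t_*)+\varepsilon^2\big[t_*\,y^TJ'y-\mu^2R(t_*,y)\big]-O(\varepsilon^3).\tag{A.10}$$

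This is the lower bound in (A.9).

**Upper bound.** Let $y$ attain $H(\beta,J)$. Let $W(t)$ be the matrix in (A.5) and $X(t)$ the minimizer in (A.6). Set

$$t=t_*+\mu\operatorname{Tr}[W(t_*)X(t_*)]-C\varepsilon^2,$$

and let $D$ be a projector that satisfies (A.3) with $X=X(t)$. By (A.5),

$$\Psi(D)=g(t_*)-C\varepsilon^2/\mu+O(\varepsilon^2),$$

where the last constant does not depend on $C$ as long as $C\varepsilon\le1$. So $D$ is feasible for a suitable $C=O(1)$. By (A.4) and (A.6), it attains the right side of (A.10) up to $O(\varepsilon^3)$. This proves (A.9).

For a sufficiently small $\varepsilon=2^{-\rm poly}$, the optimal value with error $\varepsilon^3$ determines $H(\beta,J)$ within the tolerance of lemma A.1. Hence it determines the clique number. □

### A.3. Proof of theorem 2(c)

Since $\varphi'>0$ near 1, we have $b>0$. Thus $\varphi''\ge b$ on $[0,1)$. We first reduce from a trace minimization over orthogonal matrices. That problem is NP-hard by Chen and Xia [11], whose proof also relies on interactions between signs. We include a short argument that gives the quantitative gap needed here.

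Take a graph with vertices $1,\dots,n$ and $r$ edges, and let $r_{\max}$ be the size of its maximum cut. Put $\Theta=\operatorname{diag}(1,\dots,n)$. Let $J$ be the skew-symmetric matrix with $J_{ij}=1$ if $i<j$ and $\{i,j\}$ is an edge, and with zeros at the non-edges. We claim that

$$\min_{U^TU=I}|\Theta U-U\Theta-\delta J|^2=2\delta^2(r-r_{\max})+O(\delta^3).\tag{A.11}$$

Comparison with $U=I$ shows that a minimizer has off-diagonal entries $O(\delta)$. Its diagonal entries are therefore $u_i+O(\delta^2)$ with $u_i=\pm1$. Orthogonality of the columns gives $U_{ji}=-u_iu_jU_{ij}+O(\delta^2)$.

With $x=(i-j)U_{ij}$, the pair $i<j$ contributes

$$(x-\delta J_{ij})^2+(u_iu_jx+\delta J_{ij})^2+O(\delta^3).$$

The minimum of the two squares over $x$ is $0$ if $u_i\ne u_j$, and is $2\delta^2J_{ij}^2$ otherwise. All these minima are attained simultaneously, up to $O(\delta^3)$, by $U=\operatorname{diag}(u)\,e^\Omega$ with a suitable skew-symmetric $\Omega=O(\delta)$. This proves (A.11). Fix $\delta$ so small that the error term is below $\delta^2/4$.

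Now let $N=n$, $K=2n$, $\bar D=\operatorname{diag}(I,0)$ and $T=\frac14(I+\Theta/n)$. By the CS decomposition, every $D\in\mathcal M$ has the form

$$D_{Z,U}=\begin{pmatrix}I-Z&(Z-Z^2)^{1/2}U^T\\ U(Z-Z^2)^{1/2}&UZU^T\end{pmatrix}$$

with $U$ orthogonal. Since $T-T^2\succeq\frac3{16}I$, we have $|D_{Z,U}-D_{T,U}|=O(|Z-T|)$.

Define the symmetric matrix $F_1$ by

$$(F_1)_{oo}=0,\qquad(F_1)_{vv}=-8n\Theta,\qquad(F_1)_{vo}=-\delta(\Theta J-J\Theta)(T-T^2)^{-1/2}.$$

Expansion shows that $\operatorname{Tr}(F_1D_{T,U})$ equals the objective of (A.11), up to an explicit constant. Take $F=\operatorname{diag}(\varphi'(T),0)+\varepsilon F_1$, and a rational $\Delta$ with $0\le\Delta-\operatorname{Tr}\varphi(T)\le\varepsilon^2$.

All the matrices $D_{T,U}$ are feasible. For any feasible $D_{Z,U}$, identity (A.1) gives

$$\operatorname{Tr}[\varphi'(T)(I-Z)]\ge\operatorname{Tr}[\varphi'(T)(I-T)]+\tfrac b2|Z-T|^2-\varepsilon^2.$$

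Since $\frac b2|Z-T|^2-O(\varepsilon|Z-T|)\ge-O(\varepsilon^2)$, the minimum of $\operatorname{Tr}(FD)$ over the trust region is

$$\operatorname{Tr}[\varphi'(T)(I-T)]+\varepsilon\min_U\operatorname{Tr}(F_1D_{T,U})+O(\varepsilon^2).$$

For a sufficiently small $\varepsilon$, this value with error $\varepsilon^2$ determines $r_{\max}$ by (A.11). □

## References

[1] V.R. Saunders and I.H. Hillier, Int. J. Quantum Chem. 7 (1973) 699.

[2] E. Cancès and C. Le Bris, ESAIM Math. Model. Numer. Anal. 34 (2000) 749.

[3] L. Thøgersen, J. Olsen, D. Yeager, P. Jørgensen, P. Sałek and T. Helgaker, J. Chem. Phys. 121 (2004) 16.

[4] L. Thøgersen, J. Olsen, A. Köhn, P. Jørgensen, P. Sałek and T. Helgaker, J. Chem. Phys. 123 (2005) 074103.

[5] J.B. Francisco, J.M. Martínez and L. Martínez, J. Math. Chem. 40 (2006), DOI 10.1007/s10910-006-9058-0.

[6] C. Holzer and Y.J. Franzke, arXiv:2611.03170 (2026).

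[7] N. Schuch and F. Verstraete, arXiv:0712.0483; Nature Phys. 5 (2009) 732.

[8] Z. Lai, L.-H. Lim and K. Ye, arXiv:2406.19377 (2024).

[9] Z. Lai, L.-H. Lim and T. Tang, arXiv:2507.02839 (2025).

[10] K. Shu, arXiv:2612.01913 (2026).

[11] Y. Chen and Y. Xia, arXiv:2612.06647 (2026).

[12] T. Ayral, E. Cancès, F.M. Faulstich, L. Lin and A. Negre, arXiv:2603.17080 (2026).

[13] T. Tang, Y. Khoo, Z. Lai and L.-H. Lim, arXiv:2611.37748 (2026).

[14] R. Bhatia, *Matrix Analysis* (Springer, New York, 1997).

[15] K. Ye and L.-H. Lim, SIAM J. Matrix Anal. Appl. 37 (2016) 1176.

[16] V. Bach, J.-M. Barbaroux, B. Helffer and H. Siedentop, Comm. Math. Phys. 201 (1999) 445.

[17] C. Davis and W.M. Kahan, SIAM J. Numer. Anal. 7 (1970) 1.

[18] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).

[19] Y.-T. Poon, Linear Multilinear Algebra 9 (1980) 181.

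[20] A.R. Conn, N.I.M. Gould and Ph.L. Toint, *Trust-Region Methods* (SIAM, Philadelphia, 2000).

[21] M.R. Garey and D.S. Johnson, *Computers and Intractability* (Freeman, San Francisco, 1979).

[22] T.S. Motzkin and E.G. Straus, Canad. J. Math. 17 (1965) 533.
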